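# Singular Reparametrizations and the Optimal Gap in Isogeometric Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the isogeometric Galerkin approximation of the Dirichlet Laplacian on $(0,1)$ by B-splines of degree $p$ and maximal smoothness on $n$ cells. Lamsahel, El Akri and Ratnani asked whether a reparametrization of the mesh can make the smallest distance between square roots of discrete eigenvalues tend to the optimal value $\pi$. We construct one concave reparametrization that does this for every fixed $p$, with no mode removed. It is an arbitrarily small, generic correction of $\sqrt x$. The resulting semi-discrete wave equation is uniformly observable from the last cell in every time $T>2$. More generally, for a class of strictly concave maps that behave like $x^\alpha$ at the origin, $0<\alpha<1$, the same kind of correction makes the uniform gap converge to the average gap. On these meshes the first eigenvalue converges no faster than $n^{-\alpha}$.

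**Keywords:** isogeometric Galerkin discretization, singular reparametrization, uniform gap, average gap, outliers, observability.

## 1 Introduction

The wave equation on $(0,1)$ with Dirichlet conditions has the frequencies $k\pi$, $k\ge1$. Their separation by $\pi$, together with Ingham's inequality [11], gives observability and controllability from one endpoint in any time $T>2$. For a discretization of degree $p$ on $n$ cells, with increasingly ordered eigenvalues $\lambda_{k,h}$, the corresponding quantity is

$$\delta_n^p=\min_k\Big(\sqrt{\lambda_{k+1,h}}-\sqrt{\lambda_{k,h}}\Big).$$

Every convergent scheme has $\limsup_n\delta_n^p\le\pi$, by taking $k=1$. The gap is called *optimal* if $\delta_n^p\to\pi$.

For finite differences and linear elements on uniform meshes, the gap tends to zero [10]. One remedy is to change the mass matrix, as in the mixed method of Castro and Micu [6]. Aydın [2] recently obtained the time $T>2$ at every order for Gauss collocation and for elements with an underintegrated mass matrix. Another remedy keeps the Galerkin method and moves the nodes by a concave map $\phi$. Ervedoza, Marica and Zuazua [7] proved uniform observability in this way for finite differences and linear elements.

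For isogeometric analysis (IgA), Bianchi and Serra-Capizzano [4] showed that such maps give a positive *average* gap, which is computed from the spectral symbol. Individual gaps are harder to control, in part because the symbol does not see the outliers that occur for $p\ge3$. Outliers can be removed by changing the spline space [13]. Here we keep the standard space.

Lamsahel, El Akri and Ratnani [12] consider the class $\mathbf C_{[0,1]}$ of increasing $C^2$ diffeomorphisms of $[0,1]$ with $\phi''\neq0$. Their lower bound on $\delta_n^p$ assumes that the index $m(n)$ of the smallest gap is bounded. Their computations indicate that the gap can be lost for $p\ge3$, and they ask whether some reparametrization gives the optimal gap [12, Section 5.3]. They observe it numerically, for $p\le27$, with

$$\Phi_p(x)=\Big(\sqrt{(2\theta+1)x+\theta^2}-\theta\Big)^{1/p},\qquad \theta>0.$$

For $p\ge2$ this map has infinite slope at $0$. It therefore lies outside $\mathbf C_{[0,1]}$, and their conditional theorem does not cover it. We know of no published unconditional gap estimate for this scheme when $p\ge2$.

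We take this singularity as our starting point. Let $\phi_0$ belong to the class $\mathbf S_\alpha$ of Definition 2.1, whose members are strictly concave and behave like $x^\alpha$ at $0$. Let $\phi$ be its correction (1), which can be arbitrarily small and depends on a sequence of parameters. For almost every such sequence and every fixed $p\ge1$, we prove the following.

1. The gap of the whole spectrum, outliers included, converges to the average gap, which is positive (Theorem 5.1). Nothing is assumed about $m(n)$.
2. The limit is $\pi$ if $(\phi_0')^{-2}$ is convex. This holds for $\phi_0=\sqrt x$ and for $\phi_0=\Phi_m$, $m\ge2$. Thus one map gives the optimal gap in all degrees.
3. In that case, the semi-discrete wave equation is uniformly observable from the last cell for every $T>2$ (Corollary 5.2).

Heuristically, the singularity helps for the following reason. A mode can sit in the first few cells only at frequencies of order $n^\alpha$. At these frequencies, waves propagate freely a bounded number of cells away, so the mode leaks into the interval. The generic correction rules out an accidental cancellation of this leakage, and a similar degeneracy at the other end.

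Section 2 introduces the scheme and computes the average gap. Section 3 treats the two ends of the mesh, and Section 4 locates the energy of the eigenfunctions. Section 5 proves the main results, and Section 6 discusses their limits.

## 2 Preliminaries

The degree $p$ is fixed. The constants $c,C>0$ are independent of $n$, and we pass to subsequences without relabelling.

### 2.1 Singular Reparametrizations

**Definition 2.1.** For $0<\alpha<1$, let $\mathbf S_\alpha$ be the set of $\phi_0\in C[0,1]\cap C^2(0,1]$ such that $\phi_0(0)=0$, $\phi_0(1)=1$, $\phi_0'>0>\phi_0''$ on $(0,1]$, and

$$x\phi_0''(x)/\phi_0'(x)=\alpha-1+O(x)\qquad(x\to0).$$

For example, $x^\alpha\in\mathbf S_\alpha$ and $\Phi_m\in\mathbf S_{1/m}$ for $m\ge2$.

Put $\eta=\alpha/4$. For $\mathbf c=(c_k)_{k\ge1}\in[0,1]^{\mathbb N}$, $c_0=1$ and $0<\varepsilon\le1/2$, set

$$P(L)=\sum_{k\ge0}c_kL^{-k},\qquad V(x)=\varepsilon x^\eta P(1/\eta-\log x).$$

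The *corrected map* $\phi$ is defined by $\phi(0)=0$, $\phi(1)=1$ and

$$\phi'(x)=\text{const}\cdot\frac{\phi_0'(x)}{\sqrt{(1+V(x))(1-V(1-x))}}.\tag{1}$$

Thus $\phi'/\phi_0'=1+O(\varepsilon)$ uniformly. For $L\ge1/\eta$ we have $1\le P\le4/3$, $P'\le0$ and $0\le P''\le2(L-1)^{-3}\le\eta/3$. Hence $0\le V\le2/3$, and

$$\begin{aligned}
V'&=\varepsilon x^{\eta-1}(\eta P-P')>0,\\
V''&=\varepsilon x^{\eta-2}\big((\eta^2-\eta)P+(1-2\eta)P'+P''\big)<0,\\
(xV)''&=\varepsilon x^{\eta-1}\big((\eta^2+\eta)P-(1+2\eta)P'+P''\big)>0.
\end{aligned}\tag{2}$$

Let $\kappa=-\phi''/\phi'$. It follows that

$$x^{1-\alpha}\phi'(x)\ \text{ and }\ x(1-x)^{1-\eta}\kappa(x)\ \text{ extend to positive continuous functions on }[0,1].\tag{3}$$

The second function equals $1-\alpha$ at $0$. We call $x=0$ the *coarse end* and $x=1$ the *fine end*.

### 2.2 The Galerkin B-spline Discretization

Let $\mathbb S_n$ be the space of $C^{p-1}$ splines of degree $p$ on $[0,n]$, with integer knots, that vanish at both ends. We write $u=\sum_{j=1}^{n+p-2}u_jN_j$, where the B-spline $N_j$ has support $[j-p,j+1]\cap[0,n]$. The IgA space of [12] consists of the functions $s\mapsto u(n\phi^{-1}(s))$ with $u\in\mathbb S_n$.

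For a positive weight $q$, define

$$a_q(u,v)=\int(q^{-1}u'v'-quv)\,dt,\qquad \mathcal E_q(u,v)=q^{-1}u'v'+quv.$$

A change of variables shows that $(\omega^2,u)$ is a discrete eigenpair exactly when

$$a_q(u,N_j)=0\ \text{ for all }j,\qquad q(t)=\frac\omega n\,\phi'(t/n).\tag{4}$$

We have $\omega\ge\pi$. We choose the eigenfunctions real and mutually orthogonal for both mass and stiffness, and normalize their *energy* by

$$\int_0^n\mathcal E_q(u,u)\,dt=\omega.$$

We use three elementary facts.

- **(F1)** On each cell, the $L^2$ norm of a spline is equivalent to the norm of its active coefficients.
- **(F2)** We have $a_q(N_j,N_{j+p})<0$, because on their common cell one B-spline decreases and the other increases. So the $j$-th equation determines $u_{j+p}$ from the preceding coefficients.
- **(F3)** There is $q^\sharp=q^\sharp(p)\geq 1$ such that $-a_q(v,v)\ge\frac12\int\mathcal E_q(v,v)$ whenever $q\ge q^\sharp$ on the support of $v$. This follows from the inverse inequality on each cell. In particular, $\omega=O(n)$.

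When working *at an end*, we let $t$ be the distance to that end and number the B-splines from it. Put $\beta=\alpha-1$ at the coarse end, $\beta=0$ at the fine end, and $\mu_n=\lim_{t\to0}t^{-\beta}q(t)$. Then

$$\omega\asymp\mu_nn^{1+\beta},\qquad q(t)\asymp\mu_nt^\beta\quad(t\le3n/4).$$

Moreover, (1) gives

$$\log q(t)=\log(\mu_nt^\beta)\mp\tfrac12V(t/n)+O(n^{-3\eta/2}),\qquad 0<t\le\log^2n,\tag{5}$$

with the upper sign at the coarse end.

### 2.3 The Symbol and the Average Gap

Let $f$ and $g$ be the trigonometric polynomials whose $k$-th coefficients are $\int N_j'N_{j+k}'$ and $\int N_jN_{j+k}$, for interior $j$. Poisson summation gives

$$f=(2-2\cos\theta)^{p+1}S_{2p},\qquad g=(2-2\cos\theta)^{p+1}S_{2p+2},\qquad S_m=\sum_{k\in\mathbb Z}(\theta+2\pi k)^{-m}.$$

The spectral symbol is $e_p(\theta)/\phi'(x)^2$, where $e_p=f/g$. Put $E=\sqrt{e_p}$ and $E_*=E(\pi)$.

**Lemma 2.2.** For $\lambda\ge0$, the function $f-\lambda g$ is a polynomial in $\cos\theta$ with $p$ simple real roots $1\ge r_1>r_2>\dots>r_p$, and $r_2<-1$. (Put $r_2=-\infty$ if $p=1$.) Moreover, $E'>0$ on $[0,\pi)$ and

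$$\theta\le E(\theta)\le\frac{\theta^2}{2\sin(\theta/2)},\qquad 0<\theta\le\pi.\tag{6}$$

*Proof.* The degree is $p$ by (F2). On the line $\theta=\pi+is$, we have $\cos\theta=-\cosh s$ and $S_2=1/(4\cosh^2(s/2))$. On this line, $S_{2p}-\lambda S_{2p+2}$ is the derivative of order $2p-2$ of a real, exponentially decaying function. It is orthogonal to the polynomials of lower degree, so it changes sign at least $2p-2$ times.

This function is even in $s$. Hence $f-\lambda g$ has at least $p-1$ roots of odd multiplicity in $(-\infty,-1)$, which forces all $p$ roots to be real and simple. For $\cos\theta>1$ we have $f<0<g$, since $g$ and $f/(2-2\cos\theta)$ have nonnegative Fourier coefficients.

For (6), use $|\theta+2\pi k|\ge\theta$ to obtain $\theta^2\le e_p\le\theta^{2p+2}S_{2p}\le\theta^4S_2$. Finally, simplicity of the roots gives $de_p/d(\cos\theta)\ne0$ on $[-1,1]$, and hence $E'>0$. ∎

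Let $\Theta=E^{-1}$ on $[0,E_*]$, and $\Theta=\pi$ beyond $E_*$. The distribution function of the square root of the symbol and the *average gap* are

$$\Psi(y)=\int_0^1\Theta(y\phi'(x))\,dx,\qquad \gamma_\phi^p=\frac{\pi}{\sup_{y>0}\Psi'(y)}.$$

**Proposition 2.3.** We have $\Psi\in C^1(0,\infty)$, $0<\gamma_\phi^p\le\pi$ and $\limsup_n\delta_n^p\le\gamma^p_\phi$. If $(\phi_0')^{-2}$ is convex, then $\gamma^p_\phi=\pi$.

*Proof.* Use Fubini's theorem and the substitution $E(\theta)=y\phi'(x)$ to get

$$\Psi'(y)=\int_0^1\phi'\,\Theta'(y\phi')\,dx=\int_{\Theta(y\phi'(1))}^\pi\frac{\phi'(x)}{\kappa(x)}\frac{d\theta}{E(\theta)}.\tag{7}$$

By (3), $\phi'/\kappa$ is bounded and continuous, so $\Psi'$ is continuous. It is bounded: use the first integral where $\theta\le1$ and the second where $\theta>1$. Fatou's lemma gives $\liminf_{y\to0}\Psi'(y)\ge1$.

For maps in $\mathbf C_{[0,1]}$, the discrete Weyl law ([8]; [12, Theorems 2.1 and 2.2]) states that

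$$n^{-1}\#\{k:\sqrt{\lambda_{k,h}}\le ny\}\to\Psi(y)/\pi.$$

It extends to our $\phi$. Indeed, alter $\phi'$ outside $[\epsilon,1-\epsilon]$ so that it becomes a constant multiple of the derivative of a map in $\mathbf C_{[0,1]}$. By min–max, this changes the count by at most $2\epsilon n+O(1)$. It changes $\Psi$ by at most $2\pi\epsilon$. Counting the frequencies in intervals $[ny_1,ny_2]$ now gives $\limsup\delta_n^p\le\gamma_\phi^p$.

Suppose that $w_0=(\phi_0')^{-2}$ is convex. Since $w_0(0)=0$, we have $w_0'\ge w_0/x$. By (2), in the sense of distributions,

$$(w_0V)''\ge(w_0/x)(xV)''\ge0.$$

Both $w_0(1+V)$ and $1-V(1-x)$ are therefore nonnegative, increasing and convex. So $(\phi')^{-2}$ is convex.

The function $\varrho=(\phi^{-1})'$ satisfies $\varrho'(\phi(x))=\frac12\big((\phi')^{-2}\big)'(x)$. It is thus convex and increasing, with $\varrho(0)=0$. The image of Lebesgue measure under $\varrho$ has a nonincreasing density, so it is a mixture of uniform distributions on intervals $(0,r)$.

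Since $\Psi'(y)=\int_0^1\Theta'(y/\varrho(s))\,ds$, it suffices to bound the contribution of one uniform distribution. It is zero if $y/r\ge E_*$. Otherwise write $y/r=E(\theta)$. By (6),

$$\frac1r\int_0^r\Theta'(y/z)\,dz=E(\theta)\int_\theta^\pi\frac{d\theta'}{E(\theta')^2}\le\frac{\theta/2}{\sin(\theta/2)}\Big(1-\frac\theta\pi\Big)\le1.$$

The last step uses $\sin(\theta/2)/(\theta/2)\ge1-\theta^2/24\ge1-\theta/\pi$. ∎

The same identity shows that $(\phi_0')^{-2}$ is convex exactly when $(\phi_0^{-1})'$ is convex. This holds for $x^\alpha$ with $\alpha\le1/2$. It also holds for $\Phi_m$ with $m\ge2$, since $\Phi_m^{-1}(s)=(s^{2m}+2\theta s^m)/(1+2\theta)$.

## 3 Analysis at the Ends of the Mesh

That generic perturbations remove embedded eigenvalues is a classical idea; see [1]. We need a version in which a single map works for all large $n$, although its perturbation (5) tends to zero.

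### 3.1 The Half-line Problems

Fix an end and $\mu>0$. Consider splines on $[0,\infty)$ that vanish at $0$, with the weight $q_\infty=\mu t^\beta$. Identify splines with their coefficient sequences, and put

$$\|v\|_\sigma^2=\sum_{j\ge1}e^{2\sigma j}v_j^2,\qquad(\mathcal A(q)v)_j=j^\beta a_q(v,N_j).$$

Let $\ell^2_\sigma$ be the space with this norm. Set $\lambda=\mu^2$ at the fine end and $\lambda=0$ at the coarse end. Call $\sigma>0$ *admissible* if $-r_1<\cosh\sigma<-r_2$, where the roots are those of Lemma 2.2. Admissible values exist, and all small $\sigma$ are admissible when $\lambda\le E_*^2$.

The band matrix $\mathcal A(q_\infty)$ is a compact perturbation of the Toeplitz matrix with symbol $(f-\lambda g)/\mu$. As a function of $z=e^{i\theta}$, this symbol has winding number $1$ on $|z|=e^\sigma$. A Toeplitz operator with continuous nonvanishing symbol is Fredholm, with index equal to minus the winding number [5]. Hence $\mathcal A(q_\infty)$ has index $-1$ on $\ell^2_\sigma$.

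Let $\mathcal F$ be its kernel. We call the nonzero elements of $\mathcal F$ *trapped modes*. The annihilator of its range identifies with

$$\mathcal M=\{\psi:\ a_{q_\infty}(\psi,N_j)=0\text{ for all }j,\ \ (j^{-\beta}\psi_j)\in\ell^2_{-\sigma}\}.$$

Thus $\mathcal F\subset\mathcal M$ and $\dim\mathcal M=\dim\mathcal F+1$. As $\sigma$ increases, $\mathcal F$ can only shrink and $\mathcal M$ can only grow, so neither depends on the admissible $\sigma$. In particular, $\mathcal E(u,\psi):=\mathcal E_{q_\infty}(u,\psi)$ decays exponentially for $u\in\mathcal F$ and $\psi\in\mathcal M$.

Trapped modes for different $\mu$ are orthogonal in $L^2(t^\beta dt)$. They therefore exist for at most countably many $\mu$.

Suppose that $r=\dim\mathcal F\ge1$. Put $G(u,\psi)=\int_0^\infty\mathcal E(u,\psi)$. Choose a $G$-orthonormal basis $\psi_1,\dots,\psi_r$ of $\mathcal F$, and a nonzero $\psi_0\in\mathcal M$ that is $G$-orthogonal to $\mathcal F$. For a bilinear form $H$ on $\mathcal F\times\mathcal M$, define the Kalman determinant

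$$\Delta(H)=\det(\mathbf b,\mathbf B\mathbf b,\dots,\mathbf B^{r-1}\mathbf b),\qquad \mathbf B_{ik}=H(\psi_i,\psi_k),\quad \mathbf b_i=H(\psi_i,\psi_0),$$

where $1\le i,k\le r$. It is a homogeneous polynomial in $H$, and

$$H(u,\cdot)=z\,G(u,\cdot)\ \text{ for some }z\in\mathbb R\text{ and }u\ne0\quad\Longrightarrow\quad\Delta(H)=0.\tag{8}$$

Indeed, the coordinate vector of $u$ is then orthogonal to every $\mathbf B^k\mathbf b$.

**Lemma 3.1.** The polynomial $\Delta$ does not vanish identically on the span of the forms $\mathcal E(\cdot,\cdot)(t)$, $0<t<1$.

*Proof.* By (F2), nonzero $u,\psi\in\mathcal M$ are nonzero polynomials on $(0,1)$. They vanish at $0$ to some orders $k,l\ge1$. The two terms of $\mathcal E(u,\psi)$ have orders $k+l-2-\beta$ and $k+l+\beta$. These differ because $\beta>-1$, so $\mathcal E(u,\psi)\not\equiv0$.

In the basis $\psi_0,\dots,\psi_r$, the forms therefore span a space $\mathcal H$ of symmetric matrices with the following property: for all nonzero vectors $x,y$, some $H'\in\mathcal H$ has $x^TH'y\neq0$. Column operations show that $\Delta(H)\ne0$ exactly when the coordinate vector $e_0$ is cyclic for $H$.

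Choose $H\in\mathcal H$ for which $\mathcal K=\operatorname{span}\{H^ke_0\}$ has the largest dimension $m$, and suppose that $m\le r$. Then $\mathcal K^\perp$ contains an eigenvector $x$, with $Hx=z_0x$.

Let $H'\in\mathcal H$. For small $\epsilon$, maximality of $m$ gives a monic polynomial $\Pi_\epsilon$ of degree $m$, smooth in $\epsilon$, such that $\Pi_\epsilon(H+\epsilon H')e_0=0$. Differentiate at $\epsilon=0$ and multiply by $x^T$. This gives

$$x^TH'\,\Pi^*(H)e_0=0,\qquad \Pi^*(z)=\frac{\Pi_0(z)-\Pi_0(z_0)}{z-z_0}.$$

The vector $\Pi^*(H)e_0$ is independent of $H'$. It is nonzero because $\Pi^*$ is monic of degree $m-1$. This contradicts the property of $\mathcal H$. ∎

### 3.2 The Effect of the Correction

Put $L=1/\eta+\log n$, and define a form on $\mathcal F\times\mathcal M$ by

$$H_n=\int_0^{\log^2n}t^\eta P(L-\log t)\,\mathcal E(\cdot,\cdot)(t)\,dt.$$

**Lemma 3.2.** There is a set $\mathcal G_\alpha\subset[0,1]^{\mathbb N}$ of full product Lebesgue measure with the following property. For $\mathbf c\in\mathcal G_\alpha$, every $p$, either end, and every $\mu$ with $\mathcal F\ne0$, there is $C$ such that $|\Delta(H_n)|\ge(\log n)^{-C}$ for large $n$.

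*Proof.* There are countably many cases, so we fix one. Let

$$m_i=\int_0^\infty t^\eta(\log t)^i\mathcal E(\cdot,\cdot)\,dt.$$

If a linear functional annihilates every $m_i$, then its value on $\mathcal E(t)$ has a Mellin transform that vanishes to infinite order at a point. That value is then zero for all $t\in(0,1)$. By Lemma 3.1, $\Delta$ is not identically zero on the span of the $m_i$.

On the range of integration, $L-\log t\ge L/2$ for large $n$. Taylor's formula and exponential decay give the asymptotic expansion

$$H_n\sim\sum_{k\ge0}c_k\Sigma_k,\qquad\Sigma_k=\sum_{i\ge0}\frac{(k)_i}{i!}L^{-k-i}m_i,$$

where $(k)_i=k(k+1)\cdots(k+i-1)$. Consequently $\Delta(H_n)\sim\sum_j\Delta_jL^{-j}$. Each $\Delta_j$ is a homogeneous polynomial in finitely many of $c_0,c_1,\dots$

Suppose that all the polynomials $\Delta_j$ are zero. Let $\Delta[\cdot,\dots,\cdot]$ be the symmetric multilinear form associated with $\Delta$, with $D$ arguments. Then the formal series $\Delta[\Sigma_{k_1},\dots,\Sigma_{k_D}]$ vanishes for all $k_1,\dots,k_D\ge0$. Hence, for each $s\ge0$,

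$$\sum_{i_1+\dots+i_D=s}\ \prod_{l=1}^D\frac{(k_l)_{i_l}}{i_l!}\ \Delta[m_{i_1},\dots,m_{i_D}]=0.$$

The products are linearly independent polynomials in $(k_1,\dots,k_D)$. So all the values $\Delta[m_{i_1},\dots,m_{i_D}]$ vanish, a contradiction.

Some $\Delta_j$ is therefore a nonzero polynomial. By homogeneity, it remains nonzero after setting $c_0=1$. Its zero set has measure zero, and outside this set the expansion has a nonzero term. ∎

From now on, $\mathbf c\in\mathcal G_\alpha$.

**Proposition 3.3.** Suppose that $\mu_n\to\mu\in(0,\infty)$ at one end, and let $\sigma$ be admissible. Put $\hat q=q$ on $(0,\log^2n]$ and $\hat q=\mu_nt^\beta$ beyond. For large $n$,

$$\|v\|_\sigma\le n^\eta(\log n)^C\|\mathcal A(\hat q)v\|_\sigma,\qquad v\in\ell^2_\sigma.\tag{9}$$

At the fine end, there is also a line $\Lambda_n\subset\ell^2_{-\sigma}$ such that

$$\operatorname{dist}(v,\Lambda_n)\le n^\eta(\log n)^C\|\mathcal A(\hat q)v\|_{-\sigma},\qquad v\in\ell^2_{-\sigma}.\tag{10}$$

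*Proof.* Write $\hat q=q_\infty e^W$ and $\epsilon_n=\log(\mu_n/\mu)$. By (5), $\|W\|_\infty^2=O(\epsilon_n^2+n^{-3\eta/2})$. Also $\|\mathcal A(\hat q)-\mathcal A(q_\infty)\|=O(\|W\|_\infty)$. This proves (9) if $\mathcal F=0$.

Otherwise, let $\|v\|_\sigma=1$ and $\mathsf r=\|\mathcal A(\hat q)v\|_\sigma$. We may assume that $\mathsf r\le n^{-\eta}$. Since $\mathcal A(q_\infty)$ has closed range, $v=u+O(\mathsf r+\|W\|_\infty)$ for some $u\in\mathcal F$. For $\psi$ in a bounded subset of $\mathcal M$,

$$O(\mathsf r)=a_{\hat q}(v,\psi)-a_{q_\infty}(v,\psi)=-\int W\mathcal E(v,\psi)+O(\|W\|_\infty^2).$$

Replacing $v$ by $u$ and using (5), we obtain

$$\epsilon_nG(u,\psi)\mp\tfrac\varepsilon2n^{-\eta}H_n(u,\psi)=O(\mathsf r+\epsilon_n^2+n^{-3\eta/2}).$$

The forms $H_n$ are bounded, so the choice $\psi=u$ gives $\epsilon_n=O(n^{-\eta})$. It follows that

$$H_n(u,\cdot)-z_nG(u,\cdot)=O(n^\eta\mathsf r+n^{-\eta/2})$$

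for some real $z_n$. Subtracting from $H_n$ a rank-one form of this size puts us in the situation of (8). Hence $|\Delta(H_n)|\le C(n^\eta\mathsf r+n^{-\eta/2})$, and Lemma 3.2 gives (9).

At the fine end, the matrix $\mathcal A(\hat q)$ is symmetric. It is injective with index $-1$ on $\ell^2_\sigma$, so its kernel $\Lambda_n$ in $\ell^2_{-\sigma}$ is a line. Inequality (10) is the dual form of (9). ∎

## 4 Energy Distribution Analysis

### 4.1 Propagation in the Interior

The first lemma is a Levinson-type estimate for difference equations; compare [3]. We choose the variables so that it remains uniform as $q\to0$.

For $3p\le j\le n-3p$, let $B_j$ be the B-spline of degree $p-1$ supported on $[j-p,j]$, so that $N_j'=B_j-B_{j+1}$. Put $q_j=q(j)$ and

$$d_j=\frac{u_j-u_{j-1}}{q_j},\qquad b_j=\int q^{-1}u'B_j,\qquad X_j=(u_j,b_j,d_{j-p+1},\dots,d_{j+p-2})\in\mathbb R^{2p}.$$

Let $o_j$ be the oscillation of $\log q$ on $[j-2p,j+2p]$. By (3), $o_j\le C/\min(j,n-j)$.

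For a constant weight $q\in(0,E_*)$, let $Y(q)$ be the vector $X_0$ of the sequence $u_j=e^{ij\Theta(q)}$. It extends analytically to $Y(0)=(1,i,\dots,i)$.

**Lemma 4.1.** For $q_*<E_*$ there are $C,\epsilon_0>0$ and $\rho\in(0,1)$ with the following property. Let $u$ solve (4), with indices counted from either end. Suppose that $q_j\le q_*$ and $o_j\le\epsilon_0$ for $j_1\le j\le j_2$. Then $X_j=\operatorname{Re}(\zeta_jY(q_j))+F_j$ with $\zeta_j\in\mathbb C$, and for indices in this range,

$$C^{-1}\int_{j-1}^j\mathcal E_q(u,u)\le q_j|X_j|^2\le C\int_{j-p}^j\mathcal E_q(u,u),\tag{11}$$

$$|\zeta_{j+1}-e^{i\Theta(q_j)}\zeta_j|\le Cq_jo_j|X_j|,\tag{12}$$

$$|F_j|\le C\Big(\rho^{j-j_1}|X_{j_1}|+\rho^{j_2-j}|X_{j_2}|+\sum_{l=j_1}^{j_2}\rho^{2|l-j|}o_l|X_l|\Big),\tag{13}$$

$$|X_j|\le C\big(|X_k|+\rho^{\min(j,k)-j_1}|X_{j_1}|+\rho^{j_2-\max(j,k)}|X_{j_2}|\big).\tag{14}$$

Moreover, $\zeta_j=u_j-ib_j+O(q_j|X_j|)$.

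*Proof.* We have $b_j=\sum_{|l-j|<p}\big(\int B_lB_j+O(o_j)\big)d_l$. So $d_{j+p-1}$ is a bounded linear function of $X_j$, and (11) follows from (F1).

Next,

$$u_{j+1}=u_j+q_{j+1}d_{j+1},\qquad b_{j+1}+\int quN_j=b_j.$$

In the second equation, the coefficient of $d_{j+p}$ is positive and bounded below. Therefore

$$X_{j+1}=(\mathsf T(q_j)+O(o_j))X_j,$$

where the matrix $\mathsf T(q)$ is analytic for $q\ge0$. In the first two rows the error is $O(q_jo_j)$, and these rows of $\mathsf T(0)$ are those of the identity.

The eigenvalues of $\mathsf T(q)$ are the zeros $z=e^{i\theta}$ of $f-q^2g$. By Lemma 2.2, on $[0,q_*]$ they consist of $e^{\pm i\Theta(q)}$ and $2p-2$ simple real eigenvalues. For a suitable $\rho$, the latter have modulus at most $\rho^2$ or at least $\rho^{-2}$. Their eigenvectors, together with $Y$ and $\overline Y$, form an analytic basis up to $q=0$.

Decomposing $X_j$ in this basis defines $\zeta_j$ and $F_j$. At $q=0$, the functional $\zeta$ is a left eigenvector for the double eigenvalue $1$. It involves only the first two coordinates, and so it equals $u-ib$. This proves the last assertion and (12).

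Each coordinate of $F_j$ obeys a scalar recurrence with error $O(o_j|X_j|)$. Summing the contracting coordinates forward and the expanding ones backward gives (13).

For (14), fix $k$, denote the bracket by $G_j$, and let $K$ be the least number with $|X_j|\le KG_j$ for all $j$. Since $G_l\le\rho^{-|l-j|}G_j$, inequality (13) gives $|F_j|\le C(1+\epsilon_0K)G_j$.

Monotonicity of $q$ gives $\sum q_jo_j\le C\max q_j$. Also $G_l\le G_j$ for $l$ between $j$ and $k$. Gronwall's inequality applied to (12) now yields $|\zeta_j|\le C(1+\epsilon_0K)G_j$. Thus $K\le C(1+\epsilon_0K)$, which bounds $K$ if $\epsilon_0$ is small. ∎

To cross the turning point $q=E_*$, we use Wigner measures [9]. They were applied to non-uniform meshes in [14].

**Lemma 4.2.** Take two sequences of solutions $v,\tilde v$ of (4) with bounded energy, frequencies $\omega,\tilde\omega$ and weights $q,\tilde q$. Suppose that $R=R_n\to\infty$ and $R(\tilde\omega/\omega-1)\to\Omega\in\mathbb R$. Suppose also that $q(R\,\cdot)\to Q$ in $C^1_{\rm loc}(I)$, where $I$ is an open interval and $Q>0>Q'$.

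Along a subsequence, the image of $\mathcal E_q(v,\tilde v)\,dt$ under $x=t/R$ converges vaguely on $I$, and the following hold.

(a) If $Q>E_*$ on $I$, the limit is zero.

(b) If $Q(x_*)=E_*$ for some $x_*\in I$, the limit is

$$C_0\cos(\Omega\tau(x))\,d\tau(x),\qquad\tau(x)=\int_{x_*}^xQ\,\Theta'(Q),$$

with a real constant $C_0$. If $C_0=0$, then $\sum_j\chi(j/R)v_{j+k}\tilde v_{j+l}\to0$ for all $k,l$ and $\chi\in C_c(I)$.

*Proof.* Put $K=\lfloor\sqrt R\rfloor$ and $U_j(\theta)=K^{-1/2}\sum_{0\le l<K}v_{j+l}e^{-il\theta}$, and define $\tilde U_j$ likewise. By (F1), the measures $\sum_j\delta_{j/R}\otimes U_j\overline{\tilde U_j}\,d\theta/2\pi$ are locally bounded on $I\times\mathbb T$. A vague limit $\nu$ satisfies

$$\sum_j\chi(j/R)v_{j+k}\tilde v_j\to\int\chi(x)e^{ik\theta}d\nu.$$

The matrix $A=(a_q(N_k,N_j))$ has the limiting symbol $a=f/Q-Qg$. Since $Av=0$, we have $a\nu=0$. So $\nu$ is supported on

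$$\Gamma=\{(x,\theta):E(\theta)=Q(x),\ 0<\theta<2\pi\}.$$

The limit in the statement is the $x$-marginal of $\mathfrak m=(f/Q+Qg)\nu=2Qg\nu$. This proves (a).

For (b), let $\chi$ be smooth, $(\mathcal Bv)_j=\chi(j/R)v_{j+m}$ and $b=\chi e^{im\theta}$. Then

$$([A,\mathcal B]v)_j=\sum_k\Big(A_{j,j+k}\,\chi\big(\tfrac{j+k}R\big)-\chi\big(\tfrac jR\big)A_{j+m,j+m+k}\Big)v_{j+k+m}.$$

By the $C^1$ convergence, $R[A,\mathcal B]$ has the limiting symbol $-i(a_\theta b_x-a_xb_\theta)$. On the other hand,

$$\langle[A,\mathcal B]v,\tilde v\rangle=\langle\mathcal Bv,(A-\tilde A)\tilde v\rangle,$$

and $R(A-\tilde A)$ has the limiting symbol $\Omega(f/Q+Qg)$. On $\Gamma$ we have $a_\theta=2gE'$ and $a_x=-2gQ'$. Passing to the limit gives

$$\int\partial_\tau b\,d\mathfrak m=i\Omega\int b\,d\mathfrak m,\qquad\partial_\tau=\frac{E'}Q\partial_x+\frac{Q'}Q\partial_\theta.$$

By density, this holds for all $b\in C_c^1(I\times\mathbb T)$.

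The set $\Gamma$ is a connected arc, and $\partial_\tau$ is a nonvanishing tangent field. Take $\tau=0$ at $(x_*,\pi)$. Then $\mathfrak m=\frac12C_0e^{-i\Omega\tau}|d\tau|$ for some constant $C_0$. The reflection $\theta\mapsto2\pi-\theta$ reverses $\tau$. It conjugates $\mathfrak m$, because $v$ and $\tilde v$ are real. So $C_0$ is real, and projecting onto $x$ gives (b). ∎

### 4.2 Absence of Concentration at the Ends

In this subsection, $(\omega^2,u)$ is a sequence of normalized eigenpairs with $n\to\infty$.

**Lemma 4.3.** Work at one end, and suppose that $\mu_n\to\mu$. Assume $\mu<\infty$ at the coarse end and $\mu<E_*$ at the fine end. Then, for small $\epsilon>0$,

$$\limsup_n\ \omega^{-1}\int_0^{\epsilon n}\mathcal E_q(u,u)\le C\epsilon^{1+\beta}.$$

If $\mu=0$, then also $u_j=O(\mu_n)$ for each fixed $j$.

*Proof.* Fix $J$ large and $\epsilon_1$ small, so that Lemma 4.1 applies on $[J,4\epsilon_1n]$. Put $Z_n=\mu_n^{-1}\max_{j\le J+p}|u_j|$.

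Since $q\ge c\omega/n$, inequality (11) gives $\sum|X_j|^2\le Cn$ on this range. In particular, $|X_k|\le C$ for some $k\in[2\epsilon_1n,3\epsilon_1n]$. By (14),

$$|X_j|\le C(1+\rho^jZ_n),\qquad J\le j\le\epsilon_1n.\tag{15}$$

The energy in $[0,\epsilon n]$ is therefore at most $C\mu_n\big(Z_n^2+(\epsilon n)^{1+\beta}\big)$. It suffices to show that $Z_n=o(n^{\alpha/2})$.

Suppose that $\mu>0$. Then $Z_n=O(\sqrt n)$ by (F1). Let $v=\sum_{j\le m}u_jN_j$, with $m=\lceil\log n/\log(1/\rho)\rceil$. The entries of $\mathcal A(\hat q)v$ vanish unless $|j-m|\le p$, and by (15) they are bounded. For small $\sigma$, this gives

$$\|\mathcal A(\hat q)v\|_\sigma\le Ce^{\sigma m}\le Cn^{\eta/2}.$$

By (9), $Z_n\le Cn^{3\eta/2}(\log n)^C=o(n^{\alpha/2})$.

Suppose that $\mu=0$. We show that $Z_n$ is bounded. If $Z_n\to\infty$ along a subsequence, then by (15) a subsequence of $u/(\mu_nZ_n)$ converges locally to a nonzero spline $w$. It satisfies $w(0)=0$, and $w'$ decays exponentially. Passing to the limit in (4) gives $\int t^{-\beta}w'N_j'=0$ for all $j$. Testing with truncations of $w$ yields $\int t^{-\beta}w'^2=0$, a contradiction. ∎

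**Proposition 4.4.** The energy does not concentrate at the coarse end:

$$\lim_{\epsilon\to0}\limsup_n\ \omega^{-1}\int_0^{\epsilon n}\mathcal E_q(u,u)=0.$$

*Proof.* It suffices to prove this along a further subsequence of any subsequence. By Lemma 4.3, we may assume that $\mu_n\to\infty$ at the coarse end.

First suppose that $R\to\infty$, $3R\le n/2$ and $q\ge q^\sharp$ on $(0,3R]$. For $R+p\le m\le2R$, put $v=\sum_{j\le m}u_jN_j$. By (F3), (4) and (F1),

$$\int_0^R\mathcal E_q(u,u)\le-2a_q(v,v)=2a_q(v,u-v)\le C\int_{m-p}^{m+p+1}\mathcal E_q(u,u).$$

Averaging over $m$ gives

$$\int_0^R\mathcal E_q(u,u)\le C\omega/R=o(\omega).\tag{16}$$

If $\omega\asymp n$, apply this with $R=\epsilon n$.

If $\omega=o(n)$, define $R$ instead by $q(R)=E_*$. Then $R\to\infty$ and $R=o(n)$. By (3), $q(Rx)\to E_*x^{\alpha-1}$ in $C^1_{\rm loc}(0,\infty)$. Apply Lemma 4.2(b) with $v=\tilde v=u/\sqrt\omega$. The limit $C_0\,d\tau$ has finite mass, whereas $\tau(\infty)=\infty$. So $C_0=0$. Together with (16) on $[0,\epsilon R]$, this shows that the energy in $[0,3R]$ is $o(\omega)$.

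Finally, apply (14) on $[2R,n/2]$, choosing $k\in[n/8,n/4]$ with $|X_k|\le C$. By (11), the energy in $[3R,\epsilon n]$ is at most

$$C\sum_{j\le\epsilon n+1}q_j+Cq_{j_1}|X_{j_1}|^2\le C\omega\phi(\epsilon)+o(\omega).\qquad∎$$

### 4.3 The Top of the Spectrum

**Lemma 4.5.** Work at the fine end, and suppose that $\mu_n\to\mu\ge E_*$. Let $v$ be $u/\sqrt\omega$, or a real combination of two eigenfunctions whose frequencies are $\omega$ and $\omega+O(1)$. Suppose that $\int\mathcal E_q(v,v)\to1$. Then it is impossible that $v_j=o(n^{-1/2})$ for every fixed $j$.

*Proof.* Suppose that it happens. By Proposition 4.4 and Lemma 4.2(a), the energy of $v$ in $t\ge\epsilon n$ tends to zero for every $\epsilon>0$.

Let $\chi$ be smooth, equal to $1$ near $0$ and to $0$ beyond $1/2$. Put $w_j=\chi(j/n)v_j$ for $j>3p$, and $w_j=0$ otherwise. In the $\ell^2$ norm, $\|w\|\asymp1$. With $A=(a_q(N_k,N_j))$, we have

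$$Aw=r+r',\qquad\|r\|=O(1/n),\qquad\|r'\|=o(n^{-1/2}),$$

where $r'$ is supported in $j\le4p$.

We use the following observation twice. Let $z$ be supported in $3p<j\le n/2$, with its mass concentrated on $j=o(n)$, and suppose that $\|Az\|=o(\|z\|)$. Freezing the weight gives

$$\int|f-\mu^2g|^2|\hat z|^2\,d\theta=o(\|z\|^2).$$

This is impossible if $\mu>E_*$. If $\mu=E_*$, it forces $|\hat z|^2$ to concentrate at $\theta=\pi$.

Apply the observation to $w$. We conclude that $\mu=E_*$, and that the shifts $w^\pm=w(\cdot\pm1)$ satisfy $\|w^+-w^-\|\to0$. Using also the smallness of the first coefficients, we get

$$a_q(w,w^+-w^-)=\langle r+r',w^+-w^-\rangle=o(1/n).\tag{17}$$

On the other hand, with $D(t)=q(t+1)-q(t)$, a translation gives

$$a_q(w,w^+-w^-)=\int D(t)\Big(\frac{w'(t)w'(t+1)}{q(t)q(t+1)}+w(t)w(t+1)\Big)dt.\tag{18}$$

By (3), $D(t)\asymp n^{-\eta}t^{\eta-1}$ on $[1,3n/4]$. Also $D(t+a)/D(t)\to1$ as $t\to\infty$, uniformly in $n$ and in bounded $a$.

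Put $z_j=\sqrt{D(j)}\,w_j$. Then $\|z\|^2\ge c/n$, each fixed $z_j$ is $o(\|z\|)$, and $\sum_{j\ge\epsilon n}z_j^2=o(1/n)$. Therefore

$$Az=\sqrt D\,Aw+o(\|z\|)=o(\|z\|),$$

so $|\hat z|^2$ concentrates at $\pi$. The right side of (18) equals

$$\frac1{2\pi}\int\Big(\frac f{\mu^2}+g\Big)\cos\theta\,|\hat z|^2d\theta+o(\|z\|^2)=-(2g(\pi)+o(1))\|z\|^2\le-\frac cn.$$

This contradicts (17). ∎

## 5 Uniform Gap Condition

### 5.1 The Limit of the Gap

**Theorem 5.1.** Let $0<\alpha<1$, $\phi_0\in\mathbf S_\alpha$ and $0<\varepsilon\le1/2$. Let $\mathbf c$ belong to the full-measure set $\mathcal G_\alpha$, and define $\phi$ by (1). Then, for every $p\ge1$,

$$\lim_{n\to\infty}\delta_n^p=\gamma_\phi^p>0.$$

If $(\phi_0')^{-2}$ is convex, then $\delta^p_n\to\pi$ for every $p\ge1$. This applies to $\phi_0=\sqrt x$ and to $\phi_0=\Phi_m$, $m\ge2$.

*Proof.* By Proposition 2.3, it remains to prove that $\liminf\delta_n^p\ge\gamma_\phi^p$. Take orthogonal normalized eigenfunctions $u,\tilde u$ such that, along a subsequence,

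$$\tilde\omega-\omega\to\delta\in[0,\infty),\qquad\omega/n\to y.$$

Put $\mu=y\phi'(1)$, which is the limit of $\mu_n$ at the fine end. We show that $\delta\ge\gamma_\phi^p$.

*Case 1: $\mu\ge E_*$.* Work at the fine end. The coefficient sequences of $u/\sqrt\omega$ and $\tilde u/\sqrt{\tilde\omega}$, extended by zero, are bounded in $\ell^2$. Both satisfy $\|\mathcal A(\hat q)v\|_{-\sigma}=O(1/n)$. Indeed, $\tilde q/q=1+O(1/n)$, and the rows beyond $\log^2n-1$ carry a negligible weight.

By (10), both sequences lie within $o(n^{-1/2})$ of the same line. Some combination

$$v=\cos\vartheta\;u/\sqrt\omega+\sin\vartheta\;\tilde u/\sqrt{\tilde\omega}$$

therefore has $\|v\|_{-\sigma}=o(n^{-1/2})$. Its energy tends to $1$ by orthogonality. This contradicts Lemma 4.5, so this case does not occur.

In the remaining cases, Lemma 4.3 and Proposition 4.4 show that no energy concentrates at either end. Total integrals therefore pass to the limit.

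*Case 2: $0<\mu<E_*$.* Apply Lemma 4.2 to $u/\sqrt\omega$ and $\tilde u/\sqrt{\tilde\omega}$, with $R=n$, $I=(0,1)$, $Q=y\phi'$ and $\Omega=\delta/y$. The point $x_*$ exists because $\phi'(0^+)=\infty$. By (7), $\tau(1)=y\Psi'(y)$. Orthogonality gives

$$C_0\int_0^{y\Psi'(y)}\cos(\delta\tau/y)\,d\tau=0.\tag{19}$$

We claim that $C_0\ne0$. The same lemma, applied to each eigenfunction paired with itself, shows that both normalized energies converge to $d\tau/\tau(1)$.

Take a compact interval in $(x_*,1)$, and apply Lemma 4.1 on a slightly larger one. There $o_j=O(1/n)$. By (11), (14) and (13), the vectors $X_j,\tilde X_j$ are bounded and $F_j,\tilde F_j\to0$ on the smaller interval. By (12), the three quantities

$$|\zeta_j|^2,\qquad|\tilde\zeta_j|^2,\qquad\zeta_j\overline{\tilde\zeta_j}$$

are uniformly Lipschitz functions of $j/n$. Along a subsequence they converge uniformly. The first two limits are positive, by (11) and the positivity of $\tau'$. So the third limit vanishes nowhere.

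On the other hand, with $\theta=\Theta(Q(j/n))$,

$$i\sin\theta\,\zeta_j=u_{j+1}-e^{-i\theta}u_j+o(1),$$

and likewise for $\tilde\zeta_j$. If $C_0=0$, the last assertion of Lemma 4.2 would make the third limit zero. This proves the claim.

Now (19) forces $\delta\,\Psi'(y)\ge\pi$. Hence $\delta\ge\gamma_\phi^p$.

*Case 3: $\mu=0$.* Work at the fine end. Fix a large $J$ and a small $\epsilon>0$. By Lemma 4.3, $X_J$ is bounded and $u_J\to0$. Hence, along a subsequence, $\zeta_J\to iA_0$ and $\tilde\zeta_J\to i\tilde A_0$, with $A_0,\tilde A_0$ real.

The weights tend to zero uniformly on $[J,(1-\epsilon/2)n]$. By (14), $X_j$ and $\tilde X_j$ are bounded for $J\le j\le(1-\epsilon)n$. Since $\sum q_jo_j\to0$ on this range, the errors in (12) sum to $o(1)$. Also

$$\Theta(\tilde q_j)-\Theta(q_j)=(1+o(1))(\tilde q_j-q_j).$$

With $s_j=\phi(1-j/n)$, it follows that

$$\zeta_j\overline{\tilde\zeta_j}=A_0\tilde A_0e^{-i\delta(1-s_j)}+o(1).$$

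For $\epsilon n\le j\le(1-\epsilon)n$, inequality (13) gives $F_j\to0$. Since $Y(0)=(1,i,\dots,i)$, on the cell $[j-1,j]$ we have

$$u=\operatorname{Re}\zeta_j+o(1),\qquad u'/q=-\operatorname{Im}\zeta_j+o(1),$$

and likewise for $\tilde u$. Use $q\,dt=\omega\,|ds|$ and let $\epsilon\to0$. We obtain

$$0=\frac1\omega\int(\tilde q^{-1}u'\tilde u'+qu\tilde u)\,dt\longrightarrow A_0\tilde A_0\int_0^1\cos(\delta(1-s))\,ds.$$

The same computation for each eigenfunction paired with itself gives $A_0^2=\tilde A_0^2=1$. Thus $\delta$ is a positive integer multiple of $\pi$, and $\delta\ge\pi\ge\gamma_\phi^p$. ∎

### 5.2 Uniform Observability

**Corollary 5.2.** Let $\phi$ be as in Theorem 5.1, let $p\ge1$, and let $T>2\pi/\gamma^p_\phi$. Denote the last cell by $I_n=(\phi(1-1/n),1)$. There is $C$ such that, for all large $n$, every solution $U(\tau,s)$ of the Galerkin semi-discrete wave equation satisfies

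$$\int_0^1\big(|\partial_\tau U(0,s)|^2+|\partial_sU(0,s)|^2\big)ds\le\frac C{|I_n|}\int_0^T\!\!\int_{I_n}|\partial_sU|^2\,ds\,d\tau.$$

If $(\phi_0')^{-2}$ is convex, this holds for every $T>2$.

*Proof.* Work at the fine end. We first show that all normalized eigenfunctions satisfy $\|u'\|_{L^2(0,1)}\ge c\mu_n$ for large $n$.

Otherwise, (F2) gives a sequence of eigenfunctions with $u_j=o(\mu_n)$ for every fixed $j$. We may assume that $\mu_n\to\mu$. If $\mu\ge E_*$, this contradicts Lemma 4.5. If $\mu<E_*$, then $X_J\to0$. By (14) and (11), the energy in $[J,\epsilon_1n]$ is then $o(\omega)$ for some $\epsilon_1>0$. But the computations for a single eigenfunction in Cases 2 and 3 show that the limiting energy is positive there.

In the variable $s$, the bound just proved reads

$$|I_n|^{-1}\int_{I_n}|\partial_su|^2\,ds\ge c\int_0^1|\partial_su|^2\,ds.$$

Ingham's inequality [11] states that

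$$\int_0^T\Big|\sum_ka_ke^{i\nu_k\tau}\Big|^2d\tau\ge c(T,\gamma)\sum_k|a_k|^2$$

whenever the real numbers $\nu_k$ are separated by $\gamma>2\pi/T$. By Theorem 5.1, this applies to the frequencies $\pm\sqrt{\lambda_{k,h}}$ for large $n$. Apply it to $\partial_sU(\cdot,s)$ for each $s$, and average over $I_n$. ∎

## 6 Conclusions and Further Comments

The question of [12] has a positive answer among singular concave reparametrizations, and one map serves all degrees. The value $\pi$ is the largest possible for a convergent scheme. The threshold $2$ in Corollary 5.2 is that of the continuous equation.

The correction is needed only if the half-line problems of Section 3.1 have trapped modes. If they have none for given $p$ and $\alpha$, the proofs also apply with $\varepsilon=0$. In that case (9) holds with a constant, the factor $(1-x)^{1-\eta}$ is omitted from (3), and $D\asymp1/n$ in Lemma 4.5. We do not know whether trapped modes ever exist, so we make no unconditional claim for the uncorrected maps $\Phi_p$. We also do not exhibit an explicit element of $\mathcal G_\alpha$, prove that $m(n)$ is bounded, or obtain estimates uniform in $p$.

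Finally, the singularity has a cost in accuracy. With or without the correction,

$$\lambda_{1,h}-\pi^2\ge c\,n^{-\alpha}.$$

To see this, let $U$ be the first discrete eigenfunction, normalized in $L^2(0,1)$. Write $U=a\sqrt2\sin\pi s+e$, with $e$ orthogonal to $\sin\pi s$. Then $\lambda_{1,h}-\pi^2\ge\frac34\|e'\|_{L^2}^2$, and we may assume that $|a|\ge1/2$.

The first cell has length $s_1=\phi(1/n)\asymp n^{-\alpha}$. On it, $U$ is a polynomial of degree at most $p$ in $t$, while $\sin(\pi\phi(t/n))/s_1\to\pi t^\alpha$ uniformly. Since $t^\alpha$ is not a polynomial,

$$c\,s_1^2\le\|e\|_{L^\infty(0,s_1)}^2\le s_1\|e'\|_{L^2}^2,$$

which proves the bound. For $\Phi_p$ the exponent is $1/p$. This is consistent with the slower convergence observed in [12] as the degree grows.

## References

[1] S. Agmon, I. Herbst, E. Skibsted, Perturbation of embedded eigenvalues in the generalized $N$-body problem, *Comm. Math. Phys.* 122 (1989).

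[2] A. K. Aydın, A propagation condition for uniform boundary observability of semi-discrete wave equations in one dimension, arXiv:2612.47355.

[3] Z. Benzaid, D. A. Lutz, Asymptotic representation of solutions of perturbed systems of linear difference equations, *Stud. Appl. Math.* 77 (1987).

[4] D. Bianchi, S. Serra-Capizzano, Spectral analysis of finite-dimensional approximations of 1d waves in non-uniform grids, *Calcolo* 55 (2018).

[5] A. Böttcher, B. Silbermann, *Introduction to Large Truncated Toeplitz Matrices*, Springer, 1999.

[6] C. Castro, S. Micu, Boundary controllability of a linear semi-discrete 1-D wave equation derived from a mixed finite element method, *Numer. Math.* 102 (2006).

[7] S. Ervedoza, A. Marica, E. Zuazua, Numerical meshes ensuring uniform observability of one-dimensional waves: construction and analysis, *IMA J. Numer. Anal.* 36 (2016).

[8] C. Garoni, S. Serra-Capizzano, *Generalized Locally Toeplitz Sequences: Theory and Applications*, Vol. I, Springer, 2017.

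[9] P. Gérard, P. A. Markowich, N. J. Mauser, F. Poupaud, Homogenization limits and Wigner transforms, *Comm. Pure Appl. Math.* 50 (1997).

[10] J. A. Infante, E. Zuazua, Boundary observability for the space semi-discretizations of the 1-D wave equation, *M2AN Math. Model. Numer. Anal.* 33 (1999).

[11] A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, *Math. Z.* 41 (1936).

[12] N. Lamsahel, A. El Akri, A. Ratnani, Eigenvalues distributions and control theory, arXiv:2401.01975.

[13] C. Manni, E. Sande, H. Speleers, Application of optimal spline subspaces for the removal of spurious outliers in isogeometric discretizations, *Comput. Methods Appl. Mech. Engrg.* 389 (2022).

[14] A. Marica, E. Zuazua, Propagation of 1D waves in regular discrete heterogeneous media: a Wigner measure approach, *Found. Comput. Math.* 15 (2015).
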